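# A Short Proof of Klein's Efficiency Theorem for Learning in Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players experiment with identical exponential bandits that have a safe arm and two risky arms, exactly one of which is good. Klein (2013) showed that an efficient Markov perfect equilibrium exists if and only if the stakes reach an explicit threshold. This paper proves that theorem without a Bellman equation or a closed-form value function. Integration by parts reduces both the planner's problem and a player's problem to the minimization of a function of one variable. The same lemmas shorten the analysis of the case in which both risky arms may be bad.

**Keywords:** Strategic Experimentation, Exponential Bandits, Free-Riding, Markov Perfect Equilibrium, Optimal Search.

**JEL Classification Numbers:** C73, D83, O32.

## 1 Introduction

Suppose two researchers know that exactly one of two approaches to a problem works. Each pays for her own trials and observes all of her colleague's, so each is tempted to let the other do the testing. Yet a failure of one approach is good news about the other, and the better approach always has at least an even chance. If success is valuable enough, this keeps both researchers at work.

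The main result of Klein (2013), his Proposition 5.1, says how valuable success must be. Let $g$ be the flow value of the good risky arm, $s<g$ that of the safe arm, $\lambda$ the arrival rate of successes, and $r$ the discount rate. An efficient Markov perfect equilibrium exists if and only if

$$\frac gs\ \ge\ \frac{4(r+\lambda)}{2r+3\lambda}. \tag{H}$$

I give a short, self-contained proof of this equivalence. Payoffs can be written in terms of the probability that no success has yet occurred. For a given amount of experimentation, that probability is smallest when all effort goes to the more promising arm. What remains is to choose the amount, and an integration by parts lets us do so separately at each date. Under (H), more is always better for a player whose partner works full time. If (H) fails, a player gains by resting briefly while her partner works.

Section 2 discusses earlier work. Section 3 sets out the model and two lemmas, Section 4 solves the planner's problem, and Section 5 completes the proof. Section 6, which the main theorem does not need, allows both risky arms to be bad. Section 7 concludes. The Appendix contains the equilibrium construction for Section 6.

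## 2 Related Literature

The theorem appears in Klein (2010, 2013); I refer throughout to the version of August 11, 2013. I know of no proof by another method. Klein's argument starts from closed forms for the planner's value function in two parameter regimes, whose verification is left to Klein (2011). It then uses smooth pasting and a lemma, derived from the Bellman equation, that lists best-response conditions for nine action profiles. The proof below needs none of these.

My tools are borrowed. Lemma 3.2 is the two-location case of the uniformly optimal search plan of Koopman (1957); see Stone (1975, Chapter II). Feldman (1962) proved the related result that myopic play is optimal when exactly one of two arms is good. Integrating by parts to obtain a pointwise problem is the most-rapid-approach method of Spence & Starrett (1975). Bonatti & Hörner (2011) also integrate payoffs by parts in an experimentation game. The comparison of a player's payoff with $2s-pg$, which drives necessity, is known from Keller et al. (2005), who build on Bolton & Harris (1999). My contribution is to combine these tools so that one calculation handles both the planner and a deviating player.

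Klein & Rady (2011) study negatively correlated arms when each player has access to only one of them. Hörner et al. (2022) counter free-riding with non-Markovian strategies, and Renault et al. (2025) study private outcomes. Those are different games or solution concepts from the one considered here.

## 3 The Model

Each of two players divides a unit flow of effort among a safe arm and risky arms $A$ and $B$. The safe arm pays a flow $s>0$ per unit of effort. Exactly one risky arm is good, and it is the same one for both players. Per unit of effort, the good arm produces successes at rate $\lambda>0$ and an expected flow payoff $g>s$. The bad arm produces nothing. Actions and outcomes are public. Player $i$'s payoff $u_i$ is her expected flow payoff, weighted by $re^{-rt}$ with $r>0$.

Write $k_{i,A}$ and $k_{i,B}$ for her efforts on the risky arms, and $k_i\le 1$ for their sum. Capital letters $K_A,K_B,K$ denote totals over both players. Until the first success, the probability $p_t$ that $A$ is good satisfies

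$$\dot p_t=-\lambda(K_A-K_B)p_t(1-p_t)\quad\text{almost everywhere.}$$

I use Klein's solution concept. A Markov strategy maps beliefs to actions and has finitely many discontinuities. A pair of strategies is *admissible* if the law of motion has a solution from every prior. Among multiple solutions, the one consistent with discrete-time approximation is selected. Inadmissible pairs pay $-\infty$. An *equilibrium* is an admissible pair of mutual best responses at every prior. It is *efficient* if it maximizes $u_1+u_2$ at every prior.

Once the good arm is known, everyone uses it and earns $g$. We may therefore take $0<p_0<1$ and describe play by a *plan*, which gives the actions as measurable functions of time in the absence of a success. Set $a_0=p_0$, $b_0=1-p_0$, and

$$a_t=a_0e^{-\lambda\int_0^tK_A},\qquad b_t=b_0e^{-\lambda\int_0^tK_B},\qquad m_t=a_t+b_t,\qquad X_t=\int_0^tK .$$

Thus $m_t$ is the probability of no success by time $t$, the belief is $a_t/m_t$, and $X_t\le 2t$ is cumulative experimentation. With $h_i=k_{i,A}a+k_{i,B}b$, we have $\dot m=-\lambda(h_1+h_2)$.

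Write $\langle f\rangle=\int_0^\infty re^{-rt}f_t\,dt$. For bounded, locally Lipschitz $f$, integration by parts gives

$$\langle\dot f\rangle=r\big(\langle f\rangle-f_0\big). \tag{1}$$

Define the positive constants $\gamma=g-s+rg/\lambda$ and $\Gamma=\gamma+g-s$.

**Lemma 3.1 (Payoffs)** *For every plan and $j\ne i$,*

$$u_i=g+\frac{rg}{\lambda}-\big\langle(\gamma+sk_i)m+gh_j\big\rangle,\qquad u_1+u_2=2g+\frac{rg}{\lambda}-\big\langle(\Gamma+sK)m\big\rangle .$$

PROOF: By definition, $u_i=\langle g(1-m)+s(1-k_i)m+gh_i\rangle$. Applying (1) to $m$ gives $\langle h_1+h_2\rangle=\frac r\lambda(1-\langle m\rangle)$. Substitute this into $u_i$ and into $u_1+u_2$. ∎

By symmetry, assume $a_0\ge b_0$. Call a plan *greedy* if it puts all experimentation on $A$ until $a=b$, and divides it equally between the arms from then on. After $x$ units of greedy experimentation, $a$ and $b$ equal

$$M(x)=\max\big\{a_0e^{-\lambda x},\ \sqrt{a_0b_0}\,e^{-\lambda x/2}\big\},\qquad N(x)=\min\big\{b_0,\ \sqrt{a_0b_0}\,e^{-\lambda x/2}\big\}.$$

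Let $F=M+N$ and $G(x)=\int_0^xF$. Then $F'=-\lambda M$. Applying (1) to $G(X_t)$ shows that every plan satisfies

$$\langle KF(X)\rangle=r\langle G(X)\rangle. \tag{2}$$

**Lemma 3.2 (Greedy Search)** *Every plan satisfies $\max\{a_t,b_t\}\ge M(X_t)$ and $m_t\ge F(X_t)$. The second inequality binds for all $t$ if and only if the plan is greedy.*

PROOF: Evaluate $M$ and $N$ at $X_t$. Then $a_tb_t=MN$. The larger of $a_t$ and $b_t$ is at least $a_0e^{-\lambda X_t}$ and at least $\sqrt{a_tb_t}$, hence at least $M$. Since $y+MN/y$ is strictly increasing for $y\ge M$, we get $m_t\ge M+N$, with equality only if $\{a_t,b_t\}=\{M,N\}$. In that case $a_t=M$, because $M>N$ implies $M>b_0\ge b_t$. ∎

## 4 The Planner's Problem

Let $\pi=M/F$ be the belief in the more promising arm under greedy play. It falls strictly until it reaches $\frac12$, and then stays there. Define

$$p_2^*=\frac{rs}{\lambda\Gamma}=\frac{rs}{(r+2\lambda)g-2\lambda s}<\frac sg,\qquad x^*=\inf\{x\ge0:\pi(x)\le p_2^*\}\in[0,\infty].$$

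**Proposition 4.1 (Planner's Solution)** *A greedy plan with $X_t=\min\{2t,x^*\}$ is efficient. Every efficient plan is greedy and has $X_t=2t$ whenever $2t\le x^*$.*

PROOF: By Lemma 3.1, the planner minimizes $\langle(\Gamma+sK)m\rangle$. Lemma 3.2 and (2) give

$$\langle(\Gamma+sK)m\rangle\ \ge\ \langle\Phi(X)\rangle,\qquad \Phi=\Gamma F+rsG,$$

with equality exactly for greedy plans. Since $\Phi'=rsF\,(1-\pi/p_2^*)$, the function $\Phi$ is strictly decreasing up to $x^*$ and nondecreasing afterwards. So $\min\{2t,x^*\}$ minimizes $\Phi$ on $[0,2t]$, uniquely if $2t\le x^*$. The stated plan attains these minima at all dates at once, so every efficient plan must do the same. ∎

Put $q=\max\{p_2^*,\frac12\}$. From any prior above $q$, efficiency requires both players to use $A$ until the belief reaches $q$, and the belief never exceeds $q$ again. Let $w$ be the efficient payoff per player at $q$.

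If $p_2^*\ge\frac12$, stopping at $q$ is efficient and $w=s$. Otherwise, the players divide their effort equally between $A$ and $B$. Each then earns $g/2$ until a success arrives, at rate $\lambda$, so

$$w=\bar u:=\frac{rg/2+\lambda g}{r+\lambda}.$$

Note that (H) is equivalent to $\bar u+g/2\ge 2s$. Moreover, (H) implies $g/s>2(r+\lambda)/(r+2\lambda)$, which is equivalent to $p_2^*<\frac12$.

## 5 Equilibria of the Non-Cooperative Game

**Proposition 5.1 (Klein's Theorem)** *In the game of Section 3, an efficient equilibrium exists if and only if (H) holds.*

PROOF: *Sufficiency.* Let $\sigma$ put all effort on the more promising risky arm, and half on each at $p=\frac12$. The pair $(\sigma,\sigma)$ is admissible and generates a greedy plan with $X_t=2t$. Under (H) we have $p_2^*<\frac12$, so this plan is efficient by Proposition 4.1.

Suppose player $j$ follows $\sigma$. Whatever player $i$ does, $h_j=\max\{a,b\}$ and $k_i=K-1$. By Lemma 3.1, player $i$ minimizes the left-hand side of

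$$\big\langle(\gamma+sk_i)m+g\max\{a,b\}\big\rangle\ \ge\ \langle\Psi(X)\rangle,\qquad \Psi=(\gamma-s)F+gM+rsG .$$

This inequality follows from Lemma 3.2 and (2), and it binds for greedy plans. Since $M'\le-\lambda M/2$ and $F\le2M$, we have

$$\Psi'=-\lambda(\gamma-s)M+gM'+rsF\ \le\ \Big[2(r+\lambda)s-\big(r+\tfrac32\lambda\big)g\Big]M\ \le\ 0,$$

where the last step is (H). Hence $\Psi(X_t)\ge\Psi(2t)$ at every date. Following $\sigma$ attains this bound and is therefore a best response.

*Necessity.* Suppose (H) fails. Then

$$w+qg<2s. \tag{3}$$

Indeed, either $w=s$ and $q=p_2^*<s/g$, or $w=\bar u$ and $q=\frac12$.

Suppose there is an efficient equilibrium. Some player $i$ has a payoff $w_i\le w$ at belief $q$. By Proposition 4.1, $K_A=2$ at almost every belief above $q$. As strategies have finitely many discontinuities, both players use only $A$ on some interval $(q,\bar p)$. Take a prior $p$ in this interval, and let $T$ be the time the belief takes to fall from $p$ to $q$.

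Let player $i$ switch to the safe arm on $(q,p]$, keeping her strategy elsewhere. Beliefs now cross this interval at half the speed and continue as before from $q$, so the new pair is admissible. As $p\downarrow q$, we have $T\to0$, and her payoffs at $p$ are

$$\begin{aligned}
\text{in equilibrium:}&\quad w_i+T\,\big[r(qg-w_i)+2\lambda q(g-w_i)\big]+o(T),\\
\text{after deviating:}&\quad w_i+2T\,\big[r(s-w_i)+\lambda q(g-w_i)\big]+o(T).
\end{aligned}$$

In each bracket, the first term accounts for the flow payoff and discounting, and the second for the chance of a success. The success terms cancel, leaving a gain of $rT(2s-w_i-qg)+o(T)$. By (3), this is positive for small $T$, a contradiction. ∎

The sufficiency argument covers non-Markovian deviations as well. The necessity argument uses a Markov deviation and does not assume that the equilibrium is symmetric.

## 6 Generalized Pessimism

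Now let $A$ be good with probability $p_A$, let $B$ be good with probability $p_B$, and let both be bad with the remaining probability $z=1-p_A-p_B$. Markov strategies depend on $(p_A,p_B)$. I require them to have finitely many discontinuities along each line segment. Label the arms so that $p_A\ge p_B$ at the prior.

Set $(a_0,b_0)=(p_A,p_B)$, and add the constant $z$ to both $m$ and $F$. Lemmas 3.1 and 3.2 and Proposition 4.1 then hold with the same proofs. The next two statements correspond to Klein's Propositions 6.1 and 6.2.

**Proposition 6.1 (Planner's Solution)** *If $z>0$, a plan is efficient if and only if it is greedy and $X_t=\min\{2t,x^*\}$.*

PROOF: Now $\pi$ falls strictly towards $0$, unless it is identically $0$. Hence $x^*$ is finite and $\Phi$ is strictly increasing beyond it. The minimizers in the proof of Proposition 4.1 are therefore unique at every date. ∎

**Proposition 6.2 (Generalized Pessimism)** *Let $\theta=\frac{4(r+\lambda)}{2r+3\lambda}\cdot\frac sg$.*

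1. *No equilibrium is efficient from every prior.*
2. *If $\theta\ge1$, no equilibrium is efficient from any prior with $z>0$ and $p_A>\max\{p_B,p_2^*\}$.*
3. *If $\theta<1$, some equilibrium is efficient from every prior with $p_A\ge p_B\ge\theta(1-p_A)$.*

PROOF: Take a prior with $z>0$ and $p_A>\max\{p_B,p_2^*\}$. Efficient play uses only $A$, moving the belief along a line segment until it first reaches a point $Q$ with $p_A=p_2^*$ or $p_A=p_B$. Let $q$ be the value of $p_A$ at $Q$, and $w$ the efficient payoff per player there. If (3) holds, the deviation of Section 5, applied to the last stretch of the segment, rules out efficiency from this prior.

If $q=p_2^*$, then $w=s$ and (3) holds. This case arises whenever $p_B$ is small enough, which proves part 1.

Otherwise $Q=(q,q)$ with $p_2^*<q<\frac12$. A planner who was told at $Q$ whether a good arm exists would obtain $\bar u$ or $s$ per player, and $s\le\bar u$. Hence $w+qg<\bar u+g/2$. The right-hand side is at most $2s$ when $\theta\ge1$, which proves part 2.

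Part 3 is proved in the Appendix. ∎

As in Klein's construction, play on the diagonal $p_A=p_B$ is sustained by admissibility. My off-path strategies differ from his, which prescribe the safe arm whenever $p_B<p_A\le p_1^*:=rs/((r+\lambda)g-\lambda s)$. Close to the part of the diagonal between $p_2^*$ and $p_1^*$, a player could then reach the diagonal at almost no cost and collect more than $s$. The construction in the Appendix avoids this difficulty.

## 7 Conclusion

When exactly one risky arm is good, the planner and a player whose partner follows $\sigma$ agree on where effort should go. They may disagree on how much to supply, and the signs of $\Phi'$ and $\Psi'$ give their respective answers. The temptation to rest is strongest when the arms are equally promising. There the bound on $\Psi'$ is exact, which explains the threshold (H).

## Appendix: Proof of Proposition 6.2, Part 3

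At beliefs with $z=0$, both players follow $\sigma$ and Proposition 5.1 applies. So fix $z>0$. For a state $v=(a,b)$, write $m=a+b+z$ and $\bar v=\max\{a,b\}$. Let $v^x$ be the state after $x$ units of greedy experimentation, with the arms interchanged if $b>a$. By Lemma 3.1, player $i$ minimizes the cost $C_i=\langle(\gamma+sk_i)m+gh_j\rangle$.

**A candidate cost.** Define

$$H_0(v,\omega)=\tfrac12\big[(\gamma+s)m+g\bar v-\omega\big],\qquad H=\begin{cases}H_0&\text{if }a=b,\\ \max\{sm,H_0\}&\text{if }a\ne b.\end{cases}$$

For $y\ge0$, let $\omega_y$ solve

$$\omega'(x)=-rH\big(v^x,\omega(x)\big)\ \text{ on }[0,y],\qquad \omega(y)=\gamma m(v^y). \tag{A.1}$$

Put $W(v)=\inf_y\omega_y(0)$. Then $0\le W\le\gamma m$.

With $H_0$ in place of $H$, the value $\omega_y(0)$ is each player's cost when both experiment greedily at full intensity until total effort is $y$, and then stop. By Proposition 6.1, the infimum is then the efficient cost per player, $W^*$. In particular, $W=W^*$ on the diagonal.

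The function $W$ has three properties.

*(a) $W$ is locally Lipschitz.* Along the greedy path, $\gamma m$ falls at rate $\lambda\gamma\bar v$. Where $\bar v/m\le p_2^*$, we have $rH(v,\gamma m)\ge r(sm+g\bar v)/2\ge\lambda\gamma\bar v$. By comparison of solutions of (A.1), $\omega_y(0)\ge\omega_{x^*}(0)$ for $y\ge x^*$. So $W=\gamma m$ near $v=0$, and elsewhere we may restrict $y$ to a locally fixed interval $[0,\bar y]$. On this interval, the greedy path and the effort at which it meets the diagonal (truncated at $\bar y$) are locally Lipschitz in $v$. Gronwall's inequality gives the claim.

*(b) If $x$ units of experimentation lead from $v$ to $v'$, then $W(v')\ge W(v^x)$.* By Lemma 3.2, for every $y$ the state $(v')^y$ has weakly larger $m$ and $\bar v$ than $v^{x+y}$. The two states have the same product $ab$, so the second is on the diagonal whenever the first is. Thus both $H$ and the terminal value in (A.1) are weakly larger along the first path. Comparison of solutions gives the claim.

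*(c) As $x\downarrow0$, $W(v^x)\ge W(v)-rH(v,W(v))\,x+o(x)$, with equality if $W(v)<\gamma m$.* Restricting the infimum to $y\ge x$ shows that $W(v)$ is at most the value at $0$ of the solution passing through $W(v^x)$ at $x$. If $W(v)<\gamma m$, this restriction is harmless for small $x$, because $\omega_y(0)\to\gamma m$ as $y\to0$.

By (a)–(c), every plan satisfies

$$\dot W\ge-rKH\quad\text{almost everywhere,} \tag{A.2}$$

where $H$ is evaluated at $(v_t,W(v_t))$. Equality holds for greedy plans that experiment only where $W<\gamma m$.

**Strategies.** Let $Y=\gamma m-W\ge0$ and $c=sm-g\bar v$, so that $H_0-sm=(Y-c)/2$. If $c\le0$, then $rH(v,\gamma m)\le rg\bar v<\lambda\gamma\bar v$. In that case $\omega_y(0)<\gamma m$ for small $y>0$, and hence $Y>0$.

Each player experiments with intensity $\kappa$, chosen as follows.

- Off the diagonal, both use the more promising arm, with $\kappa=1$ if $Y\ge c$ and $\kappa=Y/c$ otherwise.
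- On the diagonal, if $Y>0$, player 1 uses $A$ and player 2 uses $B$, with $\kappa=1$. If $Y=0$, then $\kappa=0$.

All the functions involved are homogeneous in $(a,b,z)$, so these actions depend only on beliefs. Off the diagonal, $\kappa$ is locally Lipschitz. On the diagonal, $\kappa=1$ exactly when $a/m>p_2^*$. The strategies thus generate a unique belief path. It is greedy, and experimentation occurs only where $Y>0$.

**Best responses.** Let player $j$ follow this strategy, so that $h_j=\kappa\bar v$. Consider any play of $i$ that generates a belief path. Applying (1) to $W$ gives

$$C_i-W(v_0)=\big\langle\Delta+KH+\dot W/r\big\rangle,\qquad \Delta=Y-\kappa c-(k_i+\kappa)(H-sm).$$

The value of $\Delta$ is as follows.

| Region | $\Delta$ |
|---|---|
| $a\ne b$, $Y\ge c$ | $(1-k_i)(Y-c)/2$ |
| $a\ne b$, $Y<c$ | $0$ |
| $a=b$, $Y=0$ | $k_ic/2$, where $c>0$ |
| $a=b$, $Y>0$ | $(1-k_i)(Y-c)/2$ |

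At almost every date in the last region, the derivative of $\ln(a/b)$ vanishes, so $K_A=K_B$. Player $j$ puts her whole unit on one arm, and this forces $k_i=1$. Thus $\Delta\ge0$ almost everywhere, and $\Delta=0$ when $k_i=\kappa$. By (A.2), $C_i\ge W(v_0)$, with equality if $i$ follows her prescribed strategy. The strategies therefore form an equilibrium in which each player's cost is $W$.

**Efficiency.** Take a prior with $p_A\ge p_B\ge\theta(1-p_A)$. At each off-diagonal state on the efficient path, $b$ still equals $b_0$, so

$$\frac{a+b}{m}\ge\frac{b}{b+z}\ge\theta .$$

Hence $\bar v/m\ge\theta/2$. The efficient payoff per player, $u^*$, is at least $\theta\bar u$, because splitting effort equally forever yields $\bar u$ whenever a good arm exists. Lemma 3.1 gives $\gamma m-W^*=m(u^*-s)$, and therefore

$$2\big[H_0(v,W^*)-sm\big]=m\,(u^*+g\bar v/m-2s)\ \ge\ m\big[\theta(\bar u+g/2)-2s\big]=0 .$$

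So $H=H_0$ along the efficient path when evaluated at $W^*$, and $W^*(v^x)$ solves (A.1) with $y=x^*$. It follows that $W\le W^*$ at the prior. The equilibrium is thus efficient from that prior. ∎
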